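# Nine Sensors and Three Derivatives Isolate Any Single Link Failure in Almost Every Undirected Consensus Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A link failure under the agreement protocol causes jumps in the derivatives of the agents' responses. Existing jump-based methods place sensors according to the orders of these jumps. This paper determines how many sensors are needed when their sizes are used as well. The network is the unweighted undirected random graph $G(n,p)$. One link, whose ends have different states, fails in both directions, and the jumps are measured exactly up to order $\operatorname{diam}(G)+1$. For constant $p\in(0,1)$, the minimum number of sensors is nine with high probability. For $np=n^{\alpha+o(1)}$, where $1/k<\alpha<1/(k-1)$ and $k\ge2$ is an integer, put
$$\theta=\max\Big\{\frac{4(1+\alpha)}{k\alpha-1},\ 5+\frac4{k\alpha-1}\Big\}.$$
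With high probability the minimum is then $\lceil\theta\rceil$ if $\theta$ is not an integer, and $\theta$ or $\theta+1$ if it is. At these polynomial densities, using the orders alone, or one derivative fewer, requires at least a positive power of $n$ sensors.

## I. Introduction

Networks that run the agreement protocol are often monitored at only a few agents, and a failed link must then be located from a distance. Rahimian and Preciado [1] showed that a failure produces jumps in the derivatives of the observed responses. The order of the jump in their theorem is a distance. Its size is a number of shortest paths, multiplied by the unknown disagreement across the failed link. Their sensor placement routines keep the order and discard the size. So do the extensions to networks of LTI systems [2] and to bidirectional links [3]. The latter paper allows derivatives up to order $\operatorname{diam}(G)+1$ and studies detection in Erdős–Rényi networks by simulation.

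Placement by orders resembles the metric dimension problem, in which vertices are identified by their distances to landmarks. The metric dimension of $G(n,p)$ is logarithmic for constant $p$ and is a power of $n$ at the other densities considered here [4]. Sparser graphs are treated in [5], and the edge version, again logarithmic for constant $p$, in [6]. Other work gives conditions for recognizing topology changes from output trajectories [7]–[9], or counts the resistance measurements that locate a faulty edge in complete multipartite graphs [10]. The closest probabilistic idea is due to Verbitsky and Zhukovskii [11]. They use anti-concentration and a second moment argument to show that total walk counts up to length three, but not two, distinguish the vertices of almost every graph.

This paper asks how many sensors the discarded path counts can save. For single bidirectional failures in unweighted random networks, with exact measurements up to order $\operatorname{diam}(G)+1$, they reduce the number of sensors to a constant. Theorem 1 determines this constant, to within one at exceptional exponents, for average degree $n^{\alpha+o(1)}$ with $0<\alpha<1$ and $1/\alpha$ not an integer. Theorem 2 shows that it is nine for constant $p$. No bound independent of $n$ appears to have been known for jump-based isolation in these networks.

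Section II fixes the notation and collects three probabilistic estimates. Section III expresses the jumps through integer signatures of the links. The main theorems are proved in Section IV, which also gives a placement routine. Section V contains examples and a comparison with placement by orders, and Section VI concludes.

## II. Graphs and Lattice Estimates

Let $G=(V,\mathcal E)$ be a simple undirected graph on $V=\{1,\dots,n\}$, with Laplacian $L$. Its edges are called links, and $\mathbf 1_v$ is the unit vector of the vertex $v$. In $G(n,p)$ each pair of vertices is a link with probability $p$, independently. Put $d=np$. Two regimes are considered:

- **(S)** $d=n^{\alpha+o(1)}$, where $\alpha$ and the integer $k\ge2$ are fixed and $1/k<\alpha<1/(k-1)$.
- **(D)** $p\in(0,1)$ is constant. Here $\alpha=1$ and $k=2$.

An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* if its complement has probability $O(n^{-K})$ for every $K$. In both regimes $\operatorname{diam}(G)=k$ w.h.p. [12, Ch. 10], a fact used only to interpret the results. Define
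$$\gamma=k\alpha-1,\qquad q=\frac{d^{k-1}}n,\qquad \sigma=\Big(\frac{d^k}n\Big)^{1/2}.$$
For large $n$,
$$q\le1,\qquad \sigma^2=dq=n^{\gamma+o(1)},\qquad nq^2\ge\sigma^2. \tag{1}$$
Implied constants may depend on the parameters of the regime and on the sizes of bounded sets, but not on $n$.

A random vector in $\mathbb Z^m$ is *spread* if its coordinates are independent and each is an integer plus or minus a binomial variable of variance $\Omega(\sigma^2)$.

**Lemma 1.** *Let $X\in\mathbb Z^m$ be spread, and let $\Pi\subset\mathbb R^m$ be an affine subspace of codimension $r$.*

*(a) $\mathbb P(X\in\Pi)=O(\sigma^{-r})$.*

*(b) If $B\subset\Pi$ and $w$ is a bounded integer vector, then $|\mathbb P(X\in B)-\mathbb P(X+w\in B)|=O(\sigma^{-r-1})$.*

*(c) If $m\ge3$ and $X'$ is an independent spread vector, then $\mathbb P(X\in\mathbb RX')=O(\sigma^{-m})$.*

**Proof.** The characteristic function of a binomial variable with variance $v$ has modulus at most $\exp(-2v\sin^2(\omega/2))$. By Fourier inversion, the mass function $\varphi$ of each coordinate satisfies
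$$\max\varphi=O(\sigma^{-1}),\qquad \max_x|\varphi(x)-\varphi(x-1)|=O(\sigma^{-2}).$$
By unimodality, $\sum_x|\varphi(x)-\varphi(x-1)|=O(\sigma^{-1})$.

On $\Pi$, some $r$ coordinates are functions of the remaining free coordinates. Summing over the free ones gives (a). For (b), telescoping reduces the claim to a unit vector $w$. The bound is $O(\sigma^{-2}\sigma^{1-r})$ if the shifted coordinate is dependent, and $O(\sigma^{-1}\sigma^{-r})$ if it is free.

For (c), unimodality shows that a coordinate is divisible by $N$ with probability at most $1/N+2\max\varphi$. Let $w$ be a primitive integer vector with $\|w\|_\infty=N$. The event $X\in\mathbb Zw$ requires one specified coordinate to be divisible by $N$, and that coordinate determines the rest. Hence
$$\mathbb P(X\in\mathbb Zw)=O\big(\sigma^{1-m}(N^{-1}+\sigma^{-1})\big),$$
and likewise for $X'$. The event $X=0$ has probability $O(\sigma^{-m})$. Otherwise, $X\in\mathbb RX'$ means that both vectors are nonzero multiples of one primitive $w$. Conditioning on $X'$ shows that the directions with $N>\sigma$ contribute $O(\sigma^{-m})$. The others contribute
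$$\sum_{N\le\sigma}O(N^{m-1})\,(\sigma^{1-m}/N)^2=O(\sigma^{-m}).\qquad\blacksquare$$

For a set $M$ of vertices of a graph, let $T_0$ be the set of vertices at distance at least $k$ from $M$. For $s\in M$, let $T_s$ consist of the vertices that are at distance $k-1$ from $s$, have a unique shortest path to $s$, and are at distance at least $k$ from $M\setminus\{s\}$. The graph is *typical for $M$* if:

- $|T_0|\ge cn$, and $|T_s|\ge cd^{k-1}$ for all $s\in M$;
- at most $Cd^{k-1}$ vertices lie outside $T_0$;
- each $s\in M$ has at most $(\log n)^{2k}$ shortest paths to any vertex within distance $k-1$ of it.

**Lemma 2.** *For each $m$ there are $c,C>0$ such that, for any prescribed disjoint sets $M,S$ with $|M|=m$ and $|S|=O(1)$, the graph $G-S$ is typical for $M$ with overwhelming probability.*

**Proof.** Explore $G-S$ breadth first from $M$. Let $\Gamma_r$ be the $r$-th layer. Let $T_s^r\subset\Gamma_r$ consist of the vertices with exactly one shortest path to $M$, that path ending at $s$. Thus $T_s^0=\{s\}$ and $T_s^{k-1}=T_s$.

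Suppose that $r\le k-2$, that $O(d^r)=o(n)$ vertices have been reached, and that $|T_s^r|=\Omega(d^r)$. The unreached vertices behave independently. Each one

- enters $\Gamma_{r+1}$ with probability at most $p|\Gamma_r|$;
- enters $T_s^{r+1}$ with probability $|T_s^r|\,p(1-p)^{|\Gamma_r|-1}$;
- remains unreached with probability $(1-p)^{|\Gamma_r|}$.

The last probability is $\Omega(1)$, since $p|\Gamma_r|=O(q)=O(1)$ and $p$ is bounded away from one. Chernoff's inequality and induction give the first two properties, with failure probability $e^{-\Omega(d)}$.

The number of neighbours that an unreached vertex has in $\Gamma_r$ is binomial with bounded mean. It is therefore at most $\log^2n$ with overwhelming probability. Applying this to the exploration from each single $s$ gives the third property. $\blacksquare$

**Lemma 3.** *Let $M,S$ be prescribed disjoint sets of bounded size. The following events are independent of the pairs inside $S$.*

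*(a) Every vertex of a given $D\subset M$ is within distance $k-2$ of $S$. This has probability $O((q/d)^{|D|})$.*

*(b) Some $s\in M$ is joined to two different vertices of $S$ by paths of length $k-1$ that meet $S$ only at their ends. This has probability $O(q^2)$.*

**Proof.** Neither event involves a pair inside $S$. In (a), choose for each vertex a neighbour closer to $S$, where one exists, and follow these choices from $D$. This gives a forest rooted in $S$, with $r\le(k-2)|D|$ links and $r-|D|$ vertices outside $S\cup D$. There are boundedly many shapes, and the expected number of copies of each is
$$O(n^{r-|D|}p^r)=O\big((d^{k-2}/n)^{|D|}\big)=O\big((q/d)^{|D|}\big).$$
In (b), the two paths contain a tree with $r\le2k-2$ links through three specified vertices. The expected number of such trees is $O(n^{r-2}p^r)=O(q^2)$. $\blacksquare$

## III. Jumps of the Consensus Response

The agents follow $\dot x=-Lx$ until a link $e=\{i,j\}$ fails in both directions. Orient $e$ arbitrarily and put $\beta_e=\mathbf 1_i-\mathbf 1_j$. After the failure the Laplacian is $L_e=L-\beta_e\beta_e^T$. Let $x$ denote the state at the instant of failure. As in [1], it is assumed that $x_i\ne x_j$, and such a state is called *admissible for $e$*.

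At a sensor set $M$, the vector of jumps in the $r$-th derivative is
$$\nabla_r(e,x)=\big[((-L_e)^r-(-L)^r)x\big]_M.$$
The identity $P^r-Q^r=\sum_{l<r}Q^l(P-Q)P^{r-1-l}$ gives
$$\nabla_r(e,x)=\sum_{l=0}^{r-1}u_{r-1-l}\,h_l(e), \tag{2}$$
where
$$h_l(e)=[(-L)^l\beta_e]_M,\qquad u_l=\beta_e^T(-L_e)^lx.$$
This is the familiar description of a fault as an unknown input along a known direction [2], [13]. The vectors $h_l(e)$ are integral, and $u_0=x_i-x_j\ne0$.

Suppose that derivatives up to order $z$ are observed. The *signature* of $e$ is the series $h_e(\zeta)=\sum_lh_l(e)\zeta^l$ modulo $\zeta^z$. By (2), the observed series $\sum_r\nabla_{r+1}\zeta^r$ is the signature multiplied by an unknown *unit*, that is, a scalar series with nonzero constant term.

A link is *silent* if its signature is zero. Two links are *equivalent* if their signatures differ by a unit factor. Both properties persist when sensors are removed. A set $M$ is *separating* if no link is silent and no two distinct links are equivalent. Unless stated otherwise, $z=k+1$.

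As in the proof of [1, Theorem 1], the entry $[(-L)^l]_{sv}$ is a sum over walks of length $l$ from $s$ to $v$. Links have weight one, and a loop of weight $-\deg w$ is added at each vertex $w$. The entry vanishes for $l<\operatorname{dist}(s,v)$ and counts shortest paths for $l=\operatorname{dist}(s,v)$. Write
$$a(v)=[(-L)^{k-1}\mathbf 1_v]_M,\qquad b(v)=[(-L)^k\mathbf 1_v]_M,$$
and put $a_e=a(i)-a(j)$ and $b_e=b(i)-b(j)$. Then
$$b(v)=\sum_{w\sim v}\big(a(w)-a(v)\big). \tag{3}$$

**Remark 1.** Suppose that both ends of $e$ are at distance $r$ from a sensor. The relations of [1], [3] record no jump in this case. By (2), however, the derivative of order $r+1$ jumps by $x_i-x_j$ times the difference of the two path counts. In regime (S) this is the usual situation, with $r=k$.

The next lemma extracts independent randomness from the signatures. Fix disjoint bounded sets $M,S$. Form $T_0$ and the $T_s$ in $G-S$, and let $T$ be their union. Let $\mathcal F$ record the status of every pair except those between $S$ and $T$. For $v\in S$ and $s\in M\cup\{0\}$, let $X_s(v)$ be the number of neighbours of $v$ in $T_s$, and let $X(v)$ be the vector of these numbers. Finally, let $M'$ be the set of sensors at distance at least $k-1$ from $S$ in $G$.

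**Lemma 4.** *The set $M'$ is determined by $\mathcal F$. For $s\in M'$ and $v\in S$,*
$$b(v)_s=b^\circ(v)_s+X_s(v)-a(v)_s\sum_{s'\in M\cup\{0\}}X_{s'}(v), \tag{4}$$
*where the integers $a(v)_s$ and $b^\circ(v)_s$ are determined by $\mathcal F$. The linear part of (4) maps $\mathbb Z^{M\cup\{0\}}$ onto $\mathbb Z^{M'}$.*

*If $G-S$ is typical for $M$, then given $\mathcal F$ the vectors $X(v)$ are independent and spread. In that case, for distinct links $e,f$ inside $S$, the events "$e$ is silent" and "$e$ is equivalent to $f$" each have conditional probability $O(\sigma^{1-|M'|})$.*

**Proof.** A path from $M$ that first enters $S$ from $T$ has length at least $k$. Hence $M'$ is determined by $\mathcal F$.

Let $s\in M'$. Every vertex of $S\cup T$ is at distance at least $k-1$ from $s$. Each step of a walk of length at most $k-1$ from $s$ therefore starts outside $S\cup T$. These walks and their weights are determined by $\mathcal F$, and so is $a(w)_s$ for every $w$. Such a walk that ends in $T$ avoids $S$. Thus $a(w)_s=1$ on $T_s$ and $a(w)_s=0$ on the rest of $T$. Substitution in (3) gives (4).

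Increasing $X_s(v)$ by one and decreasing $X_0(v)$ by one adds $\mathbf 1_s$ to (4), which proves surjectivity. Given $\mathcal F$, the $X_s(v)$ are independent binomial variables. In the typical case their variances are $\Omega(pd^{k-1})=\Omega(\sigma^2)$.

On $M'$, the signature of $e$ is $a_e\zeta^{k-1}+b_e\zeta^k$, and similarly for $f$. Equivalence therefore requires
$$a_e=\lambda a_f,\qquad b_e=\lambda b_f+\kappa a_f\qquad\text{on }M', \tag{5}$$
for some real $\lambda\ne0$ and $\kappa$. Choose $j\in e\setminus f$, and fix $\mathcal F$ and all $X(v)$ with $v\ne j$. If $a_f\ne0$, then $\lambda$ is determined and $b_e\in\lambda b_f+\mathbb Ra_f$. If $a_f=0$, then $b_e\in\mathbb Rb_f$. In either case **equivalence confines $b(j)$ to a fixed affine line**, while silence confines it to a point. By surjectivity, $X(j)$ is confined to an affine subspace of codimension at least $|M'|-1$. Lemma 1(a) completes the proof. $\blacksquare$

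## IV. Placement of the Sensors

The designer knows $G$, but neither the failed link nor the state.

**Problem 1** [Isolation]. Find a smallest set $M\subset V$ with the following property. For every link $e$ and every state admissible for $e$, the jumps $(\nabla_1,\dots,\nabla_z)$ are not all zero, and they differ from the jumps of any other link $f$ at any state admissible for $f$.

A set with this property is *isolating*, and the minimum size is denoted by $\iota_z(G)$. Supersets of isolating sets are isolating. By (2), every separating set is isolating.

### A. Isolation of All Failures: Collisions

Two kinds of coincidence govern the answer. Links far from all $m$ sensors have about $\sigma^m$ likely signatures, and there are about $(nd)^2$ pairs of them. If one end of a link is at distance $k-1$ from a sensor, the unknown $u_1$ in (2) masks that sensor's last reading. These links have about $\sigma^{m-1}$ distinguishable signatures, and there are about $(ndq)^2=n^2\sigma^4$ pairs of them. Accordingly, define
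$$\Lambda_m=n^2d^2\sigma^{-m}+n^2\sigma^{5-m},\qquad \theta=\max\Big\{\frac{4(1+\alpha)}\gamma,\ 5+\frac4\gamma\Big\}.$$
Then $\theta\ge9$ and
$$\Lambda_m=n^{\gamma(\theta-m)/2+o(1)}. \tag{6}$$

The upper bound below shows that no other kind of coincidence matters. The lower bound produces a coincidence with probability high enough to cover all placements at once.

**Theorem 1.** *Let $G=G(n,p)$ be in regime (S) or (D), let $z=k+1$, and fix $m\ge3$.*

*(i) If $\Lambda_m\to0$, then any prescribed set of $m$ vertices is separating w.h.p.*

*(ii) There is a constant $K$ such that, if $\Lambda_m\ge(\log n)^K$, then w.h.p. no set of $m$ vertices is isolating. Indeed, for every such set, two distinct links give identical jumps at a common admissible state.*

*Consequently, w.h.p.,*
$$\lceil\theta\rceil\le\iota_{k+1}(G)\le\lfloor\theta\rfloor+1.$$

**Proof.** The last assertion follows from (i), (ii) and (6).

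*Part (i).* Fix $M$. Let $e,f$ be distinct vertex pairs that avoid $M$, put $S=e\cup f$, and condition on $e,f\in\mathcal E$. By Lemma 2, the possibility that $G-S$ is not typical is negligible in all the estimates below.

Split according to the value of $D=M\setminus M'$. By Lemmas 3(a) and 4, the probability of equivalence together with a given $D$ is
$$O\big((q/d)^{|D|}\sigma^{1-m+|D|}\big)=O\big(\sigma^{1-m}(q^2/\sigma)^{|D|}\big), \tag{7}$$
where (1) was used. Equivalence thus has probability $O(\sigma^{1-m})$. The same argument with $S=e$ gives this bound for silence.

For disjoint $e,f$ the bound improves. The cases $D\ne\varnothing$ contribute $O(\sigma^{-m})$ by (7). When $D=\varnothing$, there are three possibilities, each determined by $\mathcal F$.

1. For some sensor $s$, exactly one $v\in S$ has $a(v)_s\ne0$. Then $a_e$ and $a_f$ have different supports, and (5) fails.
2. For some $s$, at least two vertices of $S$ have $a(v)_s\ne0$. By Lemmas 3(b) and 4, this contributes $O(q^2\sigma^{1-m})$.
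3. The vector $a(v)$ vanishes for all $v\in S$. Fix $X(v)$ at one end of each link. By (4), $b_e$ and $b_f$ are then independent and spread. They must be proportional, which has probability $O(\sigma^{-m})$ by Lemma 1(c).

Hence, for disjoint pairs that avoid $M$,
$$\mathbb P(e,f\text{ are equivalent links})=O\big(p^2(\sigma^{-m}+q^2\sigma^{1-m})\big)=O(\Lambda_m/n^4). \tag{8}$$

Among the links that avoid $M$, the expected number of silent links and of adjacent equivalent pairs is $O(nd^2\sigma^{1-m})$.

It remains to consider links that meet $M$. The support of $h_0(e)$ is $e\cap M$, so such a link is not silent. It can be equivalent to another link $f$ only if $e\cap M=f\cap M=\{s\}$ for some $s$. There are $O(n^2)$ such candidate pairs. Applying (7) to the sensor set $M\setminus\{s\}$ bounds their expected contribution by $O(d^2\sigma^{2-m})=O(nd^2\sigma^{1-m})$.

By (1), the expected number of all obstructions not covered by (8) is therefore
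$$O(nd^2\sigma^{1-m})=O\Big(\frac{n^2\sigma^{5-m}}{nq^2}\Big)=O(\Lambda_m/\sigma^2). \tag{9}$$
Summing (8) and applying Markov's inequality proves (i).

*Part (ii).* Write $\ell=\log n$ and fix $M$. Expose, breadth first, all pairs with an end within distance $k-2$ of $M$. This determines $T_0$, the $T_s$, all the vectors $a(w)$, and whether $G$ is typical for $M$. By Lemma 2, we may assume that it is. The unexposed pairs remain independent.

Choose disjoint vertex sets $I,J$ and a set $Q\subset M$ as follows.

- If the first term of $\Lambda_m$ is the larger, let $Q=M$ and let $I,J$ be two halves of $T_0$.
- Otherwise fix $s_0\in M$, and let $Q=M\setminus\{s_0\}$ and $J=T_0$. Each $v\in T_{s_0}$ has exactly one neighbour $v^-$ within distance $k-2$ of $M$. This neighbour is at distance at least $k-1$ from $Q$, so the entries of $a(v^-)|_Q$ lie in $[0,\ell^{2k}]$. Let $I$ be a largest subset of $T_{s_0}$ on which this vector is constant. Then $|I|\ge d^{k-1}/\ell^{O(1)}$.

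Let $W$ be the set of vertices $w$ at distance $k-1$ from $M$ with $a(w)|_Q\ne0$. It is disjoint from $I\cup J$ and contains $T_s$ for every $s\in Q$. For $v\in I\cup J$, put
$$\xi_v=\sum_{w\in W,\ w\sim v}a(w)|_Q.$$
These vectors are independent and identically distributed, and they are independent of the pairs between $I$ and $J$. By (3), $b(v)|_Q=\xi_v$ on $J$, and $b(v)|_Q-\xi_v$ is constant on $I$.

Put $\tau=\sigma^{-|Q|}$. The sets $T_s$, $s\in Q$, contribute an independent spread summand to $\xi_v$, so every atom of $\xi_v$ is $O(\tau)$. Each coordinate has variance at most $p|W|\ell^{4k}\le\sigma^2\ell^{O(1)}$. By Chebyshev's inequality, the difference of two independent copies lies, with probability at least $1/2$, in a fixed set of at most $\ell^{O(1)}/\tau$ lattice points. For four independent copies, the Cauchy–Schwarz inequality gives
$$\rho:=\mathbb P(\xi^{(1)}-\xi^{(2)}=\xi^{(3)}-\xi^{(4)})\ge\tau/\ell^{O(1)}. \tag{10}$$

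Take $g=\lceil\ell^2\rceil$ disjoint blocks, each consisting of $N_1=\lfloor|I|/g\rfloor$ vertices of $I$ and $N_2=\lfloor|J|/g\rfloor$ vertices of $J$. In one block, let $Z$ count the quadruples of distinct vertices $i,i'\in I$ and $j,j'\in J$ such that
$$ij,\ i'j'\in\mathcal E,\qquad \xi_i-\xi_j=\xi_{i'}-\xi_{j'}. \tag{11}$$
With $\mu=N_1N_2p$, both choices of $I,J,Q$ give
$$\mathbb EZ=(1+o(1))\mu^2\rho\ge\Lambda_m/\ell^{O(1)}.$$
This tends to infinity if $K$ is large enough.

Disjoint quadruples are independent, and only $O(1)$ quadruples share a given vertex set. Condition on (11) for one quadruple, and consider an overlapping quadruple with a new vertex. Its equation holds with conditional probability $O(\tau)$. There are $O(N_1N_2)$ such quadruples that share a link with the first, and each needs one new link. There are $O(N_1^2N_2^2/\min\{N_1,N_2\})$ others, and each needs two new links. By (10),
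$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac{O(1)}{\mathbb EZ}+\ell^{O(1)}\Big(\frac1\mu+\frac1{\min\{N_1,N_2\}}\Big)\to0.$$
Each block thus contains a solution of (11) with probability at least $1/2$. The blocks are independent, so all of them fail with probability at most $2^{-g}$. A union bound shows that w.h.p. a solution exists for every set $M$ of size $m$.

For such a solution put $e=ij$ and $f=i'j'$. Both signatures vanish below order $k-1$. Moreover, $a_e=a_f$ and $b_e=b_f+\kappa a_f$ for some $\kappa$. In the first case $a_f=0$ and one takes $\kappa=0$, and in the second $a_f=\mathbf 1_{s_0}$.

Set $x_i=x_{i'}=1$ and $x_j=x_{j'}=0$. Then $u_0=1$ for both links. Also $u_1=2-\beta_e^TLx$ for $e$, and likewise for $f$. By (2), the jumps agree up to order $k+1$ if
$$(\beta_e-\beta_f)^TLx=\kappa. \tag{12}$$
With probability $1-n^4e^{-\Omega(d)}$, every set of four vertices has an outside vertex $w$ adjacent to exactly one of them. The coefficient of $x_w$ in (12) is then $\pm1$, so (12) can be satisfied. $\blacksquare$

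**Remark 2.** If $\theta$ is an integer in regime (S), both values allowed by the theorem occur. For $d=n^\alpha e^{\sqrt{\log n}}$, part (i) applies with $m=\theta$. For $d=n^\alpha e^{-\sqrt{\log n}}$, part (ii) does.

### B. Isolation in Dense Networks: The Critical Case

In regime (D), $\theta=9$ and $\Lambda_9=\Theta(1)$, so Theorem 1 leaves the choice between nine and ten sensors. The next proof compares the numbers of coincidences for several disjoint placements with conditionally independent Poisson variables of bounded means. This shows that one of the placements is likely to have none.

**Theorem 2.** *For every constant $p\in(0,1)$, w.h.p. $\iota_3(G(n,p))=9$. More precisely, there is $\eta=\eta(p)>0$ such that, for any fixed number $R$ of prescribed disjoint sets of nine vertices, the probability that none is separating is at most $(1-\eta)^R+o(1)$.*

**Proof.** Theorem 1 gives the lower bound, so it suffices to prove the second assertion. Let the sets be $M_1,\dots,M_R$, with union $M^*$. Call a set of four vertices outside $M^*$ *$r$-bad* if it splits into two links that are equivalent for $M_r$. Let $Z_r$ be the number of $r$-bad sets.

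By (8) and (9), all other obstructions for $M_r$ have expected number $O(1/n)$. This includes the $O(n^3)$ candidate disjoint pairs that avoid $M_r$ but meet $M^*$. It is therefore enough to bound the probability that every $Z_r$ is positive.

For $A\subset\{1,\dots,R\}$, put $Z_A=\sum_{r\in A}Z_r$. The falling factorial $(Z_A)_\nu$ counts lists of distinct pairs $(S_1,r_1),\dots,(S_\nu,r_\nu)$ in which $r_t\in A$ and $S_t$ is $r_t$-bad.

*Overlapping lists.* Apply Lemma 4 to $M^*$ and $S=\bigcup_tS_t$, assuming by Lemma 2 that $G-S$ is typical. Since $k=2$, we have $M'=M^*$. Given $\mathcal F$, the badness of $S_t$ depends only on the $X(v)$ with $v\in S_t$.

A set of four vertices has three splittings. Once three of its four vectors $X(v)$ are fixed, $r$-badness therefore confines the fourth to a union of three affine subspaces of codimension eight. This has probability $O(\sigma^{-8})=O(n^{-4})$. Badness for two different indices gives codimension sixteen, and probability $O(n^{-8})$.

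Suppose that the sets in a list are not pairwise disjoint. Reorder it so that the first two intersect, and discard every later set that is contained in the union of its predecessors. If $\nu'$ members remain, the original list covers at most $4\nu'-1$ vertices. The first two members are both bad with probability $O(n^{-8})$, whether or not their sets coincide. Each further remaining member has a new vertex and contributes a factor $O(n^{-4})$. There are boundedly many intersection patterns, so overlapping lists contribute $O(1/n)$ to $\mathbb E(Z_A)_\nu$.

*Disjoint lists.* Fix an integer $H$ and disjoint sets $S_1,\dots,S_H$ of four vertices outside $M^*$, with union $S$. Let $G_t$ be the subgraph induced on $(V\setminus S)\cup S_t$. Given $G-S$, the graphs $G_t$ are independent. Define
$$\pi_r=\mathbb P(S_t\text{ is }r\text{-bad in }G_t\mid G-S),$$
which does not depend on $t$.

Apply Lemma 4 in $G_t$ with the sensor set $M_r$ alone. It gives $\pi_r\le C_0n^{-4}$ whenever $G-S$ is typical for $M_r$. The constant $C_0$ depends only on $p$, and not on $R$ or $H$. Put
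$$\lambda_r=\min\{n^4\pi_r/24,\ C_0\},\qquad\lambda_A=\sum_{r\in A}\lambda_r.$$

To compare $G_t$ with $G$, apply Lemma 4 with $M^*$ and $S$. For $v\in S_t$, formula (4) holds in both graphs with the same $a(v)$ and the same $X(v)$. Deleting boundedly many vertices changes each off-diagonal entry of $L^2$ by $O(1)$. The two values of $b^\circ(v)$ thus differ by a bounded integer vector determined by $\mathcal F$. By surjectivity, this change is reproduced by a bounded integer translation of $X(v)$.

Perform the four translations one at a time. At each step, with the other three vectors fixed, the event concerned lies in a union of three affine subspaces of codimension eight. By Lemma 1(b), the conditional probabilities of badness in $G$ and in $G_t$ differ by $O(\sigma^{-9})=O(n^{-9/2})$. Each is $O(n^{-4})$, and given $\mathcal F$ the events for different $t$ are independent in both versions. Hence, for $\nu\le H$,
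$$\mathbb P(S_t\text{ is }r_t\text{-bad in }G\text{ for all }t\le\nu)=\mathbb E\prod_{t\le\nu}\pi_{r_t}+O(n^{-4\nu-1/2}).$$
There are $(1+o(1))(n^4/24)^\nu$ choices of $\nu$ disjoint sets in order. By symmetry,
$$\mathbb E(Z_A)_\nu=\mathbb E\lambda_A^\nu+o(1)\qquad(\nu\le H). \tag{13}$$

*Conclusion.* The Bonferroni inequalities, Taylor's formula and (13) give
$$\big|\mathbb P(Z_A=0)-\mathbb Ee^{-\lambda_A}\big|\le\frac{2(RC_0)^H}{H!}+o(1).$$
By inclusion–exclusion over $A$,
$$\mathbb P(Z_r>0\text{ for all }r)\le\mathbb E\prod_{r=1}^R(1-e^{-\lambda_r})+\frac{2^{R+1}(RC_0)^H}{H!}+o(1).$$
The first term is at most $(1-e^{-C_0})^R$. Letting $n\to\infty$ and then $H\to\infty$ proves the assertion with $\eta=e^{-C_0}$. $\blacksquare$

Equivalence is easy to test. Given a nonzero signature, let $l$ be its lowest nonzero order, and let $s$ be the first sensor at which that coefficient is nonzero. Divide the signature by the unit $\zeta^{-l}h_e(\zeta)_s$. The result is well defined modulo $\zeta^z$ and is called the *normal form*. Two nonzero signatures differ by a unit exactly when their normal forms agree.

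**Routine 1.** Determine an isolating set and its look-up table.

1. Put $m=9$ in regime (D), and $m=\lfloor\theta\rfloor+1$ in regime (S).
2. Choose a set $M$ of $m$ vertices not used before. If too few remain, report failure.
3. Compute $(-L)^l\mathbf 1_s$ for $s\in M$ and $l\le k$, and read off all signatures.
4. If a link is silent or two normal forms coincide, return to Step 2. Otherwise output $M$ and the sorted table of normal forms.

**Remark 3.** One round takes $O(|\mathcal E|\log n)$ arithmetic operations. In regime (S) the first round succeeds w.h.p. In regime (D), more than $R$ rounds are needed with probability at most $(1-\eta)^R+o(1)$. A failure is located by looking up the normal form of the observed jump series.

## V. Examples and Discussions

The following result shows that a bounded number of sensors requires both the sizes of the jumps and the last derivative.

**Proposition 1.** *The following hold w.h.p.*

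*(i) In regime (S), detecting all failures with $z\le k$ requires $\Omega(1/q)$ sensors. For any $z$, distinguishing all links by the orders of their first jumps requires $\Omega(\min\{1/q,\sigma\})$ sensors.*

*(ii) In regime (D), isolation with $z\le2$ requires $\Omega(\log n)$ sensors. So does isolation by the orders of the first jumps with $z=3$.*

**Proof.** W.h.p. all degrees are $\Theta(d)$ and $G$ is typical for every singleton $\{s\}$. Then only $O(d^k)=O(q|\mathcal E|)$ links have an end outside the set $T_0$ of $s$. The other links produce no jump at $s$ up to order $k$. This proves the first claim in (i).

A link $ij$ inside $T_0$ has its first jump at order $k+1$ unless $b(i)=b(j)$. As in the proof of Theorem 1(ii), the values $b(v)$ on $T_0$ are conditionally independent, have atoms $O(1/\sigma)$, and are independent of the pairs inside $T_0$. By Chernoff's inequality, with overwhelming probability each value is taken $O(n/\sigma)$ times, and $O(nd/\sigma)$ links join equal values. Every sensor therefore sees the order $k+1$ on all but a fraction $O(q+1/\sigma)$ of the links. If $|M|$ is below a small multiple of $\min\{1/q,\sigma\}$, then half of the links have this order at every sensor.

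For (ii), suppose that $|M|\le\log n$, so that $\Omega(n^2)$ links avoid $M$. With $u_0=1$, their jumps up to order two are determined by $a_e\in\{0,\pm1\}^M$. With $z=3$, each sensor reports order two, order three, or no jump. In both cases $3^{|M|}=\Omega(n^2)$ is necessary. $\blacksquare$

As a first example, the table compares the two methods at several densities, with $z=k+1$. All entries hold w.h.p.

| Density | $k$ | Minimum using sizes | Lower bound using orders |
|---|---|---|---|
| constant $p$ | 2 | 9 | $\Omega(\log n)$ |
| $\alpha=0.95$ | 2 | 10 | $n^{0.05-o(1)}$ |
| $\alpha=0.85$ | 2 | 11 | $n^{0.15-o(1)}$ |
| $\alpha=0.72$ | 2 | 16 | $n^{0.22-o(1)}$ |
| $\alpha=0.57$ | 2 | 45 | $n^{0.07-o(1)}$ |
| $\alpha=0.48$ | 3 | 15 | $n^{0.04-o(1)}$ |
| $\alpha=0.45$ | 3 | 17 | $n^{0.10-o(1)}$ |

The minimum is not monotone in the density. On each interval $1/k<\alpha<1/(k-1)$, it diverges at the left end and equals $4k+2$ near the right end. Links far from all sensors determine $\theta$ when $\alpha<5/(5k-4)$, and links near one sensor determine it above that value.

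As a second example, consider the complete graph on $n\ge3$ vertices. Here $L\beta_e=n\beta_e$, so a link between two unobserved vertices is silent at every order. With only one unobserved vertex, the support of $h_0(e)$ identifies $e$. Thus $\iota_z(K_n)=n-1$ for every $z\ge1$, and Theorem 2 cannot be extended from almost all graphs to all graphs.

## VI. Conclusions

The path counts in the jump formula of [1] reduce the number of sensors for isolating a single bidirectional failure to a constant, in both random graph regimes considered. With derivatives up to order $\operatorname{diam}(G)+1$, the constant is nine for fixed $p$. In regime (S) it is $\lceil\theta\rceil$, except that it is $\theta$ or $\theta+1$ when $\theta$ is an integer.

The results assume unit weights and exact measurements, and no claim is made about noise. Additional derivatives can only lower the number of sensors, but the value of $\iota_z$ for $z>k+1$ is not determined here. The exponents $\alpha=1/k$, where the path counts no longer spread over a polynomial range, also remain open.
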